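# On-Policy Critics Suffice for Natural Policy Gradient in Heavily Loaded Queueing MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy-gradient methods fit their critics on the states that they visit. Existing global guarantees for queueing systems need an exact critic, or one that is accurate on the states an optimal policy visits. In heavy traffic these two sets of states can be far apart.

We show that on-policy accuracy is enough for the generalized switch with unbounded queues. Let $\epsilon$ be the distance to capacity, so that queue lengths are of order $1/\epsilon$. For every fixed $\delta>0$, Natural Policy Gradient (NPG) with a small exploration floor and a tail penalty comes within $\delta/\epsilon$ of the optimal mean queue length in $O(1/\epsilon)$ iterations. The on-policy error of the critic only has to be below a constant that does not depend on the load. We assume no distribution mismatch bound, mixing time bound or resource pooling condition. The key step shows that a suboptimal policy is beaten by a scheduler whose queues always stay within a bounded distance of its own.

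## 1 Introduction

Algorithms derived from NPG find excellent scheduling policies for queueing networks in simulation [5]. Grosof, Maguluri and Srikant [8] began a theory for this success. They gave an $O(1/\sqrt T)$ bound for NPG started from MaxWeight, with exact relative values at every state. They left open the effect of function approximation and the dependence of the rate on the system.

Both questions are hardest in heavy traffic. MaxWeight keeps the queue vector close to a low-dimensional cone [6, 17], and good policies may operate at distance $1/\epsilon$ from it. A critic trained under MaxWeight has essentially no data there. The usual analysis of NPG multiplies the critic's error by a ratio of stationary distributions, which is then exponential in $1/\epsilon$. We replace this ratio by a load-independent constant.

**Main contributions:**

- In Theorem 1, we prove that average-cost NPG reaches a near-optimal mean queue length in $O(1/\epsilon)$ iterations. Errors count only under the stationary distributions of the iterates. To our knowledge the rate is new even for exact policy iteration.
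- In Theorem 2, we treat critics fitted solely to episodes of the current policy. A constant mean-square error suffices, and no stability hypothesis is needed.
- In Theorem 3, we prove that a policy of cost $O(1/\epsilon)$ that cannot be improved much on the states it visits is globally near-optimal.
- In Theorem 4, we prove an analogue of Theorem 3 for divisible work, with constants polynomial in the number of queues.

Theorems 1–3 have limits. Their constants are doubly exponential in a polynomial of $1/\delta$ and the size of the switch. Service must be determined by the action and an observed random environment. This includes the input-queued switch, but not the unobserved service randomness allowed in [8], which only Theorem 4 covers. Finally, we determine what accuracy is sufficient, and do not claim that a particular architecture attains it.

Section 2 reviews prior work, Section 3 gives the model, and Section 4 states the results. Section 5 contains the proofs, and Section 6 treats divisible work.

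## 2 Prior work

### 2.1 NPG and distribution mismatch

NPG is due to Kakade [9]. Kakade and Langford [10] showed that damped updates drive the on-policy advantage to zero, and passed to global optimality through a mismatch coefficient. Agarwal et al. [1] developed this theory for NPG with function approximation.

For finite average-cost MDPs, Arda and Eryilmaz [2] prove a linear rate governed by $\max_s d_*(s)/d_k(s)$, and show that it is tight in the worst case. Here $d_*$ and $d_k$ are the stationary distributions of the optimal policy and the $k$th iterate. Their bound has one error term under $d_{k+1}$ and another under $d_*$. Theorem 1 needs only a term of the first kind.

### 2.2 Policy optimization for queues

Meyn [14] proved stability and convergence results for policy iteration with unbounded costs, using each relative value function as a Lyapunov function for the next policy. We use this idea, as does [8].

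The constant in [8] grows with the inverse probability of moving quickly between prescribed states of typical size. The value supplied by that proof is exponential in $1/\epsilon$. Murthy et al. [16] allow critic error, but measure it under $d_*$ and require a common Lyapunov function for all policies. Wang, Zhang and Ying [19] prove convergence to approximate stationary points.

A separate literature designs explicit heavy-traffic policies, for example [17, 20]. Our proof needs no description of an optimal policy.

### 2.3 Convexity

Global guarantees are known for structured policy classes in linear-quadratic and inventory control [3, 4, 7]. We instead use convexity of the dynamics. Averaging two controls driven by the same noise is the classical way to prove that an optimal value function is convex. It moves probability mass rather than mixing it, as in McCann's displacement interpolation [13]. Our contribution is to carry this out on the integer lattice with a sure, load-independent bound on the displacement.

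## 3 Model, Assumptions, and Algorithm

### 3.1 The generalized switch

There are $n$ queues. In slot $t$ the scheduler sees an i.i.d. environment $e_t$ from a finite set. It then picks a service vector $a_t\in A(e_t)\subseteq\{0,\dots,\ell\}^n$. Each $A(e)$ is closed under decreasing coordinates, and $N=\sum_e|A(e)|$.

The arrivals $v_t\in\{0,\dots,\ell\}^n$ are i.i.d., independent of the environment, with mean $\lambda$. The queues start empty and satisfy
$$q_{t+1}=(q_t-a_t)^++v_t. \tag{1}$$
This is Stolyar's model [17] with an i.i.d. environment. MaxWeight picks an action maximizing $\langle q_t,a\rangle$.

We write $|q|$ for the $\ell_1$ norm. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate. For a nonnegative process, put
$$\operatorname{avg}Z_t=\limsup_{m\to\infty}\frac1m\sum_{t<m}\mathbb E Z_t .$$
Let $L_*$ be the infimum of $\operatorname{avg}|q_t|$ over all nonanticipating schedulers.

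### 3.2 Assumptions

The assumptions involve numbers $\epsilon\in(0,1]$ and $b\ge1$.

**Assumption 1 (Heavy traffic).**

(a) We are given a static randomized rule $\gamma(a\mid e)$ whose mean service vector $\mu$ satisfies $\mu\ge\lambda+\epsilon$. Also $\gamma(a\mid e)\ge\epsilon/b$ for all $a\in A(e)$.

(b) For some $\nu\in[1,b]^n$, we have $\mathbb E\max_{a\in A(e)}\langle\nu,a\rangle\le\langle\nu,\lambda\rangle+b\epsilon$.

**Assumption 2 (Local connectedness).** Under $\gamma$, the one-step probability of moving from $q$ to $q'$ is at least $1/b$ whenever $q,q'\in\mathbb Z_+^n$ and $|q-q'|\le1$.

Assumption 1 covers the usual regime $\lambda=\rho\lambda^0$ with $\rho\uparrow1$, where $\lambda^0>0$ is any Pareto-maximal point of the capacity polytope. Such a point has a strictly positive normal $\nu$, which need not be unique. For $\gamma$, take a rule with mean $\lambda^0$ and mix in the uniform rule with weight $(1-\rho)/2$. Then $\epsilon$ is proportional to $1-\rho$ and $b$ stays fixed.

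Assumption 2 holds, for example, in an input-queued switch with independent Bernoulli arrivals and all entries of $\lambda^0$ in $(0,1)$. There the arrivals can exactly replace the departures, possibly with one job added or omitted.

### 3.3 The Markov decision process

For $\alpha\in(0,1)$, let $\Pi$ be the set of stationary policies with $\pi(a\mid q,e)\ge\alpha\gamma(a\mid e)$. We minimize the cost
$$c(q)=|q|+\Lambda\,(|q|-M/\epsilon)^+ .$$
The second term penalizes unusually long queues and is used only in training. The function $c$ is convex, increasing and $(1+\Lambda)$-Lipschitz in $|\cdot|$.

To cover episodic training, we allow a *restart*, which empties the queues, with probability $\kappa\le1/2$ at the end of each slot. The original average-cost problem is $\kappa=0$. The case $\kappa>0$ is equivalent to discounting by $1-\kappa$.

Let $P_a$ and $P_\pi$ be the resulting kernels on queue vectors. Every $\pi\in\Pi$ is irreducible by Assumption 2. Call $\pi$ *stable* if it has a stationary distribution $d_\pi$ with $J_\pi:=\mathbb E_{d_\pi}c<\infty$. If $\kappa>0$, every policy is stable.

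The relative value functions of a stable policy satisfy
$$J_\pi+V_\pi=c+P_\pi V_\pi,\qquad Q_\pi(q,a)=c(q)-J_\pi+P_aV_\pi(q). \tag{2}$$
The largest available advantage is
$$G_\pi(q,e)=\max_{p\ge\alpha\gamma(\cdot\mid e)}\big\langle\pi(\cdot\mid q,e)-p,\;Q_\pi(q,\cdot)\big\rangle,$$
where $p$ ranges over distributions on $A(e)$. Expectations under $d_\pi$ include an independent draw of $e$.

A stable policy is **$\delta$-optimal** if $\mathbb E_{d_\pi}|q|\le L_*+\delta/\epsilon$. The benchmark $L_*$ involves no exploration, penalty or restart.

If $\langle\nu,v\rangle$ has variance bounded away from zero, the standard single-server lower bound [6] gives $L_*=\Omega(1/\epsilon)$. In that case $\delta$-optimality means relative error $O(\delta)$.

### 3.4 NPG algorithm

**Algorithm 1.** Start from $\pi_0=(1-\alpha)\,\mathrm{MaxWeight}+\alpha\gamma$. For $k=0,1,\dots$:

1. Obtain a critic $\widehat Q_k$ approximating $Q_{\pi_k}$.
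2. Set $\pi_k^+(a\mid q,e)=\max\{\alpha\gamma(a\mid e),\ \pi_k(a\mid q,e)\exp(-\eta\widehat Q_k(q,a))/Z\}$, where $Z$ makes the probabilities sum to one.
3. Set $\pi_{k+1}=(1-\beta_k)\pi_k+\beta_k\pi_k^+$, where $\beta_k\in(0,1]$.

Step 2 minimizes $\langle p,\widehat Q_k\rangle+\mathrm{KL}(p\|\pi_k)/\eta$ over $p\ge\alpha\gamma$. It is the NPG step with a probability floor, as in [12].

We allow any $\eta\ge\ln(b/(\alpha\epsilon))$, possibly depending on the state and iteration. The choice $\eta=\infty$, $\beta_k=1$ is policy iteration over $\Pi$.

We abbreviate $J_{\pi_k}$ to $J_k$, and similarly for $d,V,Q,G$. The critic error at a state is
$$\zeta_k(q,e)=\max_{a\in A(e)}(\widehat Q_k-Q_k)(q,a)-\min_{a\in A(e)}(\widehat Q_k-Q_k)(q,a).$$

## 4 Results

Fix $\delta\in(0,1)$, and put $B_0=2n^{3/2}\ell^2$ and $B=B_0+2$. There are positive constants $\alpha,\Lambda,M,\epsilon_0,\kappa_0$ and $C\ge1$, **depending only on $n,\ell,N,b,\delta$**, for which the next three theorems hold. They apply to every switch satisfying Assumptions 1 and 2 with $\epsilon\le\epsilon_0$.

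**Theorem 1 (Iteration complexity).** *Let $0\le\kappa\le\kappa_0\epsilon^2$. Suppose that $\pi_0,\dots,\pi_T$ are stable, and let $\xi_k=\mathbb E_{d_{k+1}}\zeta_k$. If $\sum_{k<T}\beta_k\xi_k\le1/\epsilon$, then*
$$\sum_{k<T}\beta_k\,\mathbf 1\{\pi_{k+1}\text{ is not }\delta\text{-optimal}\}\le C/\epsilon. \tag{3}$$
*In particular, take $\beta_k=1$.*

*(a) With an exact critic, every iterate is stable, and at most $C/\epsilon$ of $\pi_1,\pi_2,\dots$ fail to be $\delta$-optimal.*

*(b) If $T=\lceil C/(\delta\epsilon)\rceil$, the iterates are stable, and every $\xi_k\le\delta/(2C)$, then at most $\delta T$ of $\pi_1,\dots,\pi_T$ fail to be $\delta$-optimal.*

Theorem 1 measures each critic under the policy it produces. With episodes and damping, it is enough to measure it under the policy that generated its data.

**Theorem 2 (Critics fitted to the current policy).** *Let*
$$\kappa=\kappa_0\epsilon^2,\qquad\beta_k=\beta=\sqrt{\alpha\epsilon\kappa/(2b)},\qquad T=\lceil C/(\delta\epsilon\beta)\rceil=O(\epsilon^{-5/2}).$$
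*Suppose that*
$$\mathbb E_{d_k}\zeta_k^2\le\big(\delta/(4C)\big)^2\quad\text{for all }k<T. \tag{4}$$
*Then at most $\delta T$ of $\pi_1,\dots,\pi_T$ fail to be $\delta$-optimal. Each $\delta$-optimal iterate yields an explicit history-dependent scheduler for the switch without restarts, with $\operatorname{avg}|q_t|\le L_*+2\delta/\epsilon$.*

Since $\zeta_k^2\le4\sum_a(\widehat Q_k-Q_k)^2$, condition (4) follows from an ordinary regression guarantee. The inputs are states visited by $\pi_k$, paired with uniformly random actions, and the labels are rollouts.

**Theorem 3 (On-policy certificate).** *Let $0\le\kappa\le\kappa_0\epsilon^2$. If $\pi\in\Pi$ is stable, $J_\pi\le B/\epsilon$, and $\mathbb E_{d_\pi}(G_\pi-1)^+<1/C$, then $\pi$ is $\delta$-optimal.*

The three proofs are completed in Section 5.7.

### 4.1 Challenges

The performance difference lemma bounds $J_\pi$ minus the cost of a competitor by the mean of $G_\pi$ along the competitor's trajectory. An optimal competitor visits the wrong states. We need a better scheduler than $\pi$ that stays near the states of $\pi$.

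Let $X$ be the trajectory of $\pi$, and $Y$ an optimal trajectory with the same arrivals. A natural competitor is $(1-\theta)X+\theta Y$, with $\theta$ a large multiple of $\epsilon$. Its typical distance from $X$ is of constant order, and it saves enough to pay for rounding to integers.

A bound on the typical distance is not enough, however. We have no useful bound on $G_\pi$, because an iterate may mix very slowly. The distance must therefore be bounded surely and at all times. The competitor must stop following $Y$ during large excursions, and later recover without breaking the bound.

### 4.2 Proof sketch

**Step 0: The initial policy.** We bound the second moment under MaxWeight and under $\gamma$ (Lemma 2).

**Step 1: Reserving capacity.** We modify $Y$ so that it explores and has a little capacity to spare (Lemma 3).

**Step 2: Tethering.** We use the spare capacity to build a trajectory $F$ that is always within $O(1/\epsilon)$ of $X$ and usually performs like $Y$ (Lemmas 4 and 5).

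**Step 3: The shadow.** Rounding $(1-\theta)X+\theta F$ gives a scheduler that is always within $O(1)$ of $X$ and saves two units of cost per slot (Lemmas 6 and 7).

**Step 4: Local performance difference.** Exploration covers every state within bounded distance of $X$. The saving therefore forces on-policy improvement (Lemma 8).

**Step 5: Main results.** The initial cost is $O(1/\epsilon)$, so constant improvements can occur only $O(1/\epsilon)$ times.

## 5 Proofs

### 5.1 Background

We use the following standard facts about irreducible countable chains [14, 15].

**Lemma 1.** *If $\pi$ is stable, the expected sum of $c-J_\pi$ before hitting $0$ is a finite solution $V_\pi$ of (2), and it is bounded below. For $f\ge0$, the Cesàro means of $\mathbb Ef(q_t)$, starting from $0$, converge to $\mathbb E_{d_\pi}f$.*

*Conversely, if $V$ is bounded below and $P_\pi V-V\le K-c$ for some constant $K$, then $\pi$ is stable.*

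All processes below share the same environments, arrivals and restart coins. A *trajectory* is a solution of (1) in $\mathbb R_+^n$, starting at $0$, whose actions are nonanticipating and lie in $\operatorname{conv}A(e_t)$. It may use private randomness. It is *integer* if its actions lie in $A(e_t)$. A trajectory either obeys all restarts or ignores them all. We repeatedly use that $(x,a)\mapsto(x-a)^+$ is convex and is increasing in $x$.

Each slot also has a sample $u_t\sim\gamma(\cdot\mid e_t)$, and an independent coin that marks the slot as *exploring* with probability $\alpha$. A trajectory *explores* if it uses $u_t$ in every exploring slot.

The chain of any $\pi\in\Pi$ can be realized as an exploring trajectory. Conversely, given the past and $e_t$, the action of an exploring integer trajectory has a law that dominates $\alpha\gamma(\cdot\mid e_t)$. Whenever Lemma 3 is applied, these coins and samples are drawn afresh.

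### 5.2 Step 0: The initial policy

**Lemma 2.** *Every mixture of MaxWeight and $\gamma$ is stable and has $\operatorname{avg}|q_t|^2\le B_0^2/\epsilon^2$, for every $\kappa$. In particular, $L_*\le B_0/\epsilon$.*

*Proof.* Let $y=\|q_t\|_2$, and let $y'=y+x$ be its next value before any restart. Then $|x|\le\omega:=\sqrt n\,\ell$. Under either rule, $\mathbb E\langle q,a\rangle\ge\langle q,\mu\rangle$. Hence, given $q_t$, we have $\mathbb E[y'^2-y^2]\le-2\epsilon y+2\omega^2$.

The identity $y'^3-y^3=\frac32y(y'^2-y^2)+\frac32yx^2+x^3$ now gives
$$\mathbb E[y'^3-y^3]\le-3\epsilon y^2+\tfrac92\omega^2y+\omega^3\le-\epsilon y^2+4\omega^4/\epsilon .$$
A restart only decreases $y'$. Stability follows from Lemma 1, applied to a multiple of $y^3$. For the bound, sum over time and use $|q|^2\le ny^2$. ∎

### 5.3 Step 1: Reserving capacity

**Lemma 3.** *Let $Y$ be a trajectory, and put $\sigma=\sqrt\alpha\,\epsilon/2$. There are actions $\hat y_t\in\operatorname{conv}A(e_t)$, equal to $u_t$ in exploring slots, with the following property. The process*
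$$\widehat Y_0=0,\qquad\widehat Y_{t+1}=(\widehat Y_t-\hat y_t)^++v_t+\sigma,$$
*restarted whenever $Y$ is, satisfies $\widehat Y_t\le Y_t+U_t$ for some $U_t\ge0$ with $\operatorname{avg}|U_t|\le9n\ell^2\sqrt\alpha/\epsilon$.*

*Proof.* Put $s=\sqrt\alpha$, and let $y_t$ be the actions of $Y$. In non-exploring slots, take $\hat y_t=(y_t+su_t)/(1+s)$. Define
$$\Delta_t=(1-s)y_t-\hat y_t,\qquad w_t=sv_t+\sigma,\qquad U_0=0,\quad U_{t+1}=(U_t+\Delta_t)^++w_t.$$
Subadditivity of the positive part gives $\widehat Y_t\le(1-s)Y_t+U_t$ by induction.

We bound $U$ by Kingman's argument [11], working in one coordinate and conditioning on the past. Averaging over the exploration coin turns $\Delta_t$ into $-su_t$. Hence
$$\mathbb E[\Delta_t+w_t]\le-s\epsilon+\sigma=-\sigma.$$
We have $|\Delta_t|\le s\ell$ in non-exploring slots, $|\Delta_t|\le\ell$ in exploring slots, and $w_t\le\frac32s\ell$. Thus $\mathbb E(|\Delta_t|+w_t)^2\le9\alpha\ell^2$. Finally,
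$$U_{t+1}^2\le U_t^2+2U_t(\Delta_t+w_t)+(|\Delta_t|+w_t)^2.$$
Taking expectations and summing gives $2\sigma\operatorname{avg}U_t\le9\alpha\ell^2$. ∎

### 5.4 Step 2: Tethering

**Lemma 4.** *Fix $\alpha\in(0,1)$ and $\delta',K,B'>0$. There are $K',\kappa_1>0$, depending only on these and on $n,\ell,b$, such that the following holds for $\kappa\le\kappa_1\epsilon^2$.*

*Let $X$ be an exploring trajectory, let $\widehat Y$ be as in Lemma 3, and suppose that $\operatorname{avg}(|X_t|+|\widehat Y_t|)\le B'/\epsilon$. Then there are a random $R\in[K/\epsilon,K'/\epsilon]$ and an exploring trajectory $F$, with the same restarts as $X$, such that*
$$\|F_t-X_t\|_\infty\le7R\ \text{ for all }t,\qquad\operatorname{avg}\big(R\,\mathbf 1\{F_t\not\le\widehat Y_t\}\big)\le\delta'/\epsilon.$$

*Proof.* We may assume that $K\ge16n^2b\ell^2$. At time $0$, draw $R$ independently and uniformly from $\{2^iK/\epsilon:1\le i\le I\}$, and put $K'=2^IK$. We choose $I$ at the end, and condition on $R$ until then.

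*Construction.* Divide time into windows of $H=\lceil8R/\sigma\rceil$ slots, and consider a window beginning at $t_0$.

- Slot $t$ is *active* if $X$ and $\widehat Y$ are coordinatewise at most $R$ at times $t_0,\dots,t$, and no restart occurred in an earlier slot of the window.
- The window is *calm* if these bounds hold at times $t_0,\dots,t_0+H$ and it contains no restart.

Each window has a *level* $j$, initially $0$. The level rises by one after a non-calm window. After a calm window it becomes $\max(j-1,0)$.

Let $\varphi=2^{-j}$, and let $x_t$ be the action of $X$. The trajectory $F$ uses $(1-\varphi)x_t+\varphi\hat y_t$ in active slots and $x_t$ in all others. It explores, because $x_t=\hat y_t=u_t$ in exploring slots.

*The distance bound.* An inactive slot or a restart moves each coordinate of $F-X$ toward zero without crossing it. At the end of an active slot, $X$ and $\widehat Y$ are at most $R+\ell+\sigma\le2R$. Since $F\ge0$, it follows that $F-X\ge-2R$ at all times.

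For the upper bound, put $D_j=(7-6\cdot2^{-j})R$. We show by induction that $F-X\le D_j$ at the start of a level-$j$ window. Assume this, and put $g_t=(D_j+\varphi R-\varphi\sigma(t-t_0))^+$. If the first slot is active, then $X_{t_0}\le R$, so
$$F_t\le(1-\varphi)X_t+\varphi\widehat Y_t+g_t \tag{5}$$
holds at $t_0$. If (5) holds at the start of an active slot, convexity gives, before any restart,
$$F_{t+1}\le(1-\varphi)X_{t+1}+\varphi(\widehat Y_{t+1}-\sigma)+g_t.$$
So (5) holds at the end of that slot. Consequently, throughout the window,
$$F-X\le D_j+3\varphi R=D_{j+1}<7R.$$
At the end of a calm window, (5) and $\sigma H\ge8R$ give the stronger bound
$$F-X\le\varphi R+(D_j-7\varphi R)^+=\max(\varphi R,\,D_j-6\varphi R)\le D_{\max(j-1,0)}.$$
This completes the induction.

*Where tracking can fail.* At the end of a calm level-$0$ window, $g=0$, so $F\le\widehat Y$. The same inequality holds at time $0$. In both cases it persists through the next window if that window is calm, because $F$ then uses $\hat y_t$.

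Thus $F\not\le\widehat Y$ can occur only in three kinds of window: non-calm windows, calm windows of positive level, and windows that follow a calm level-$1$ window. The level cannot fall more often than it rises. So in any initial sequence of windows, these three kinds together number at most three times the non-calm ones.

*Non-calm windows are rare.* Let $Z$ be $X$ or $\widehat Y$. Except at restarts,
$$\langle\nu,Z_{t+1}-Z_t\rangle\ge\langle\nu,v_t\rangle-\max_{a\in A(e_t)}\langle\nu,a\rangle.$$
The right sides are i.i.d., with variance at most $(nb\ell)^2$. Their mean is at least $-b\epsilon$ by Assumption 1(b).

Suppose that $\|Z\|_\infty>R$ at some time in a window, endpoints included, and let $\tau$ be the first such time. Then $\langle\nu,Z_\tau\rangle>R$. Put $H'=\lfloor R/(4b\epsilon)\rfloor\le H$. Over the next $H'$ slots:

- The mean drift removes at most $R/4$.
- By Kolmogorov's inequality, the centered walk deviates by $R/4$ with conditional probability at most $16H'(nb\ell)^2/R^2\le1/4$.
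- A restart has probability at most $\kappa H\le1/4$, if $\kappa_1$ is small enough.

So with conditional probability at least $1/2$, we have $|Z_t|>R/(2b)$ for all $\tau\le t\le\tau+H'$. Any time $t$ is counted in this way by at most three windows. Define
$$p_t(R)=\mathbb P\{|X_t|>R/(2b)\}+\mathbb P\{|\widehat Y_t|>R/(2b)\}.$$
The expected number of non-calm windows among the first $k$ is then at most
$$\frac6{H'+1}\sum_{t\le(k+1)H}p_t(R)+k\kappa H.$$
Since $H\le18R/(\sqrt\alpha\,\epsilon)$, we have $H/(H'+1)\le72b/\sqrt\alpha$. Therefore, as $m\to\infty$,
$$\sum_{t<m}\mathbb P\{F_t\not\le\widehat Y_t\mid R\}\le\frac{1296\,b}{\sqrt\alpha}\sum_{t<m}p_t(R)+3\kappa Hm+O(1).$$

*Averaging over $R$.* The possible values of $R$ form a geometric sequence, so $\sum_RR\,\mathbf 1\{R<2bx\}\le4bx$ for every $x\ge0$. Multiply the last display by $R$, average over $R$, divide by $m$, and let $m\to\infty$. This gives
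$$\operatorname{avg}\big(R\,\mathbf 1\{F_t\not\le\widehat Y_t\}\big)\le\frac1{\sqrt\alpha\,\epsilon}\Big(\frac{5184\,b^2B'}{I}+54\,\kappa_1K'^2\Big).$$
Choose $I$ large, and then $\kappa_1$ small. ∎

Tethering to the static rule removes both heavy tails and restarts.

**Lemma 5.** *For each $\delta'\in(0,1)$ there are $M_0,\kappa_2>0$, depending only on $\delta',n,\ell,b$, with the following property. If $\kappa\le\kappa_2\epsilon^2$ and $Y$ is a trajectory with $\operatorname{avg}|Y_t|\le B/\epsilon$, then some trajectory $F$ without restarts satisfies*
$$\operatorname{avg}|F_t|\le\operatorname{avg}|Y_t|+\delta'/\epsilon,\qquad\operatorname{avg}|F_t|^2\le M_0/\epsilon^2.$$

*Proof.* Apply Lemma 3 with an exploration probability small enough that $\operatorname{avg}|U_t|\le\delta'/(3\epsilon)$. Let $X$ use $u_t$ in every slot and ignore restarts. Apply Lemma 4 with $B'=3B$, $K=3B_0^2/\delta'$ and accuracy $\delta'/(21n+3)$.

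We always have $|F_t|\le|X_t|+7nR$. Together with Lemma 2, this gives the second bound. Since $|X_t|\le R+|X_t|^2/R$, we also have
$$|F_t|\le|\widehat Y_t|+(7n+1)R\,\mathbf 1\{F_t\not\le\widehat Y_t\}+\epsilon|X_t|^2/K.$$
Averaging gives the first bound. ∎

### 5.5 Step 3: The shadow

We round fractional actions by a credit scheme of the kind used for the chairman assignment problem [18].

**Lemma 6.** *Let $Z_t\ge0$ and $z_t\in\operatorname{conv}A(e_t)$ be nonanticipating, with $z_t=u_t$ in exploring slots. Suppose that $Z_{t+1}\ge(Z_t-z_t)^++v_t$ except when $Z$ restarts.*

*(a) Some exploring integer trajectory $S$, with the same restarts, satisfies $S_t\le Z_t+2\ell N$ for all $t$.*

*(b) Let $X$ be an exploring integer trajectory with the same restarts. If $Z_t\ge X_t-r$ for all $t$, where $r\ge0$ is an integer, we can also arrange that $S_t\ge X_t-r$ for all $t$.*

*Proof.* Keep a credit, initially zero, for each pair $(e,a)$. In a non-exploring slot, write $z_t$ as a convex combination of $A(e_t)$ and add the weights to the corresponding credits. Let $\bar a_t\in A(e_t)$ have the largest credit, and subtract one from that credit. In exploring slots, put $\bar a_t=u_t$.

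For each $e$, the credits stay above $-1$ and sum to zero. Hence
$$E_t:=\ell N+\sum_{s<t}(z_s-\bar a_s)\in[0,2\ell N]^n.$$
If $S_t\le Z_t+E_t$, then $(S_t-\bar a_t)^+\le(Z_t-z_t)^++E_{t+1}$. Using the actions $\bar a_t$ therefore proves (a) by induction.

For (b), let the queue vector after service be
$$\max\{(S_t-\bar a_t)^+,\ (X_t-x_t)^+-r\},$$
where $x_t$ is the action of $X$. By induction $S_t\ge X_t-r$, so this vector lies between $(S_t-\bar a_t)^+$ and $S_t$. It is therefore produced by an action at most $\bar a_t$, which belongs to $A(e_t)$. In an exploring slot the first term attains the maximum, so $S$ can use $u_t$ itself.

The lower bound on $S$ is preserved by construction. The upper bound is preserved because $X_{t+1}-r\le Z_{t+1}$. Restarts preserve both. ∎

**Lemma 7 (Shadow).** *There are constants $\alpha,\Lambda,\epsilon_0,\kappa_0>0$, $M\ge\Lambda B_0^2$ and $r_0\in\mathbb N$, depending only on $n,\ell,N,b,\delta$, such that the following holds for $\epsilon\le\epsilon_0$ and $\kappa\le\kappa_0\epsilon^2$.*

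*Let $\pi\in\Pi$ be stable with $J_\pi\le B/\epsilon$, and suppose that it is not $\delta$-optimal. Then its chain $X$ has a* shadow: *an exploring integer trajectory $S$, with the same restarts, such that*
$$|S_t-X_t|\le r_0\ \text{ for all }t,\qquad\operatorname{avg}c(S_t)\le J_\pi-2.$$

*Proof.* Put $\delta'=\delta/5$ and $\Lambda=B/\delta'$. For any $M$, we have $\mathbb E_{d_\pi}(|q|-M/\epsilon)^+\le J_\pi/\Lambda\le\delta'/\epsilon$. Since $\pi$ is not $\delta$-optimal,
$$\mathbb E_{d_\pi}\min(|q|,M/\epsilon)>L_*+4\delta'/\epsilon. \tag{6}$$

Take a scheduler within $\delta'/(3\epsilon)$ of $L_*$. Apply Lemma 5 to it with accuracy $\delta'/3$, and call the result $Y$. Put $M=\Lambda\max(M_0/\delta',B_0^2)$. The inequality $(x-z)^+\le x^2/(4z)$ gives $\operatorname{avg}c(Y_t)\le L_*+\delta'/\epsilon$.

Now fix $\alpha$ with $9(1+\Lambda)n\ell^2\sqrt\alpha\le\delta'$. Lemma 3 gives a process $\widehat Y$ with
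$$\operatorname{avg}c(\widehat Y_t)\le L_*+2\delta'/\epsilon. \tag{7}$$

Put $c_1=7n(1+\Lambda)+1$. Apply Lemma 4 to $X$ and $\widehat Y$, with $K=M$, $B'=2B$ and accuracy $\delta'/c_1$. At every time,
$$c(F_t)-c(X_t)\le c(\widehat Y_t)-\min(|X_t|,M/\epsilon)+c_1R\,\mathbf 1\{F_t\not\le\widehat Y_t\}.$$
When $F_t\le\widehat Y_t$, this follows from monotonicity of $c$. Otherwise it follows from $|F_t-X_t|\le7nR$ and $M/\epsilon\le R$. By (6), (7) and Lemma 1,
$$\operatorname{avg}c(F_t)\le J_\pi-\delta'/\epsilon.$$

Finally, set
$$\theta=\epsilon\,\big(2+2n\ell N(1+\Lambda)\big)/\delta',\qquad r=\lceil7\theta K'/\epsilon\rceil,$$
and choose $\epsilon_0$ so that $\theta\le1$. Note that $r$ does not depend on $\epsilon$.

By convexity, $Z=(1-\theta)X+\theta F$ satisfies the hypotheses of Lemma 6, with the correspondingly averaged actions. Also $\|Z_t-X_t\|_\infty\le r$. Lemma 6(b) gives a trajectory $S$ with $|S_t-X_t|\le r_0:=n(r+2\ell N)$. Since $c$ is convex, increasing and Lipschitz,
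$$\operatorname{avg}c(S_t)\le J_\pi-\theta\delta'/\epsilon+2n\ell N(1+\Lambda)=J_\pi-2.\qquad∎$$

### 5.6 Step 4: Local performance difference

Put $C_0=(2b/\alpha)^{r_0}$. The next lemma needs no bound on the growth of $V_\pi$.

**Lemma 8.** *Let $\pi,\pi'\in\Pi$ be stable, and put $h(q)=\mathbb E_e(G_\pi(q,e)-1)^+$. Suppose that*
$$P_\pi V_\pi-P_{\pi'}V_\pi\ge\beta(h-\zeta) \tag{8}$$
*for some $\beta\in(0,1]$ and some function $\zeta\ge0$ with $\xi:=\mathbb E_{d_{\pi'}}\zeta<\infty$. Then $J_{\pi'}\le J_\pi+\beta\xi$. If the chain of $\pi'$ has a shadow, then*
$$J_\pi-J_{\pi'}\ge\beta\,(1/C_0-2\xi).$$

*Proof.* Add a constant so that $V=V_\pi\ge0$, and let $X$ be the chain of $\pi'$. Only finitely many states are reachable by any given time, so all expectations below are finite.

By (2) and (8), $P_{\pi'}V-V+\beta h\le J_\pi-c+\beta\zeta$. Sum this along $X$, divide by $\beta$, and use $V\le V/\beta$. We obtain
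$$\limsup_{m\to\infty}\frac1m\,\mathbb E\Big[V(X_m)+\sum_{t<m}h(X_t)\Big]\le\Gamma:=\frac{J_\pi-J_{\pi'}}\beta+\xi. \tag{9}$$
The left side is nonnegative, which proves the first claim.

Let $S$ be a shadow of $X$. Its conditional action law dominates $\alpha\gamma$, and $\mathbb E_eG_\pi\le h+1$. Hence the conditional drift of $V(S_t)$ is at least $J_\pi-c(S_t)-h(S_t)-1$. Summing, and using $\operatorname{avg}c(S_t)\le J_{\pi'}-2$, gives
$$\liminf_{m\to\infty}\frac1m\,\mathbb E\Big[V(S_m)+\sum_{t<m}h(S_t)\Big]\ge J_\pi-J_{\pi'}+1. \tag{10}$$

By Assumption 2, $P_{\pi'}^{r_0}(q,q')\ge1/C_0$ whenever $|q-q'|\le r_0$. So every $f\ge0$ satisfies $f(S_t)\le C_0(P_{\pi'}^{r_0}f)(X_t)$, and hence
$$\mathbb Ef(S_t)\le C_0\,\mathbb Ef(X_{t+r_0}).$$
Apply this to $f=V$ and $f=h$. Comparing (9) with (10) gives $J_\pi-J_{\pi'}+1\le C_0\Gamma$. Since $J_\pi-J_{\pi'}\ge-\xi$ and $C_0\ge1$, we conclude that $1\le C_0(\Gamma+\xi)$. This is the second claim. ∎

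### 5.7 Step 5: Proofs of the main results

Take the constants of Lemma 7, and put $C=(B+1)C_0$.

*Proof of Theorem 3.* Suppose that $\pi$ is not $\delta$-optimal. By Lemma 7 it has a shadow. Lemma 8, with $\pi'=\pi$, $\beta=1$ and $\zeta=h$, then gives $\mathbb E_{d_\pi}h\ge1/(2C_0)\ge1/C$. This contradicts the hypothesis. ∎

*Proof of Theorem 1.* Fix $(q,e)$. Every distribution $p$ has $\mathrm{KL}(p\|\pi_k)\le\ln(b/(\alpha\epsilon))\le\eta$. The minimizing property of $\pi_k^+$ therefore gives
$$\langle\pi_k^+,\widehat Q_k\rangle\le\langle\pi_k,\widehat Q_k\rangle,\qquad\langle\pi_k^+,\widehat Q_k\rangle\le\min_{p\ge\alpha\gamma}\langle p,\widehat Q_k\rangle+1.$$
Replacing $\widehat Q_k$ by $Q_k$ costs at most $\zeta_k$ in each inequality. Hence
$$\langle\pi_k-\pi_k^+,Q_k\rangle\ge(G_k-1)^+-\zeta_k.$$
Multiply by $\beta_k$ and average over $e$. This verifies (8) for the pair $\pi_k,\pi_{k+1}$, with $\xi=\xi_k$.

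Lemma 2 and $M\ge\Lambda B_0^2$ give $J_0\le(B_0+1)/\epsilon$. By the first claim of Lemma 8, $J_k\le B/\epsilon$ for all $k\le T$. So every iterate that is not $\delta$-optimal has a shadow. The two claims of Lemma 8 together give
$$\frac{\beta_k}{C_0}\,\mathbf 1\{\pi_{k+1}\text{ is not }\delta\text{-optimal}\}\le J_k-J_{k+1}+2\beta_k\xi_k.$$
The right sides sum to at most $(B+1)/\epsilon$, which proves (3).

With an exact critic, $P_{\pi_{k+1}}V_k-V_k\le J_k-c$. Every iterate is then stable by Lemma 1 and induction, which proves (a). In (b), $T\le2C/(\delta\epsilon)$, so $\sum_k\xi_k\le1/\epsilon$. Also $C/\epsilon\le\delta T$, so (3) gives the claim. ∎

The proof also gives a stopping rule. With an exact critic and $\beta_k=1$, the policy $\pi_{k+1}$ is $\delta$-optimal whenever $J_k-J_{k+1}<1/C_0$.

*Proof of Theorem 2.* Every iterate is stable because $\kappa>0$. The law $d_k$ is obtained by running $\pi_k$ from $0$, without restarts, for an independent time $\tau$ with $\mathbb P\{\tau=t\}=\kappa(1-\kappa)^t$.

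Let $W$ be the likelihood ratio of these $\tau$ actions under $\pi_{k+1}$ relative to $\pi_k$. At each state,
$$\sum_a\frac{\pi_{k+1}(a)^2}{\pi_k(a)}=1+\beta^2\sum_a\frac{(\pi_k^+(a)-\pi_k(a))^2}{\pi_k(a)}\le1+\frac{\beta^2b}{\alpha\epsilon}=1+\frac\kappa2.$$
Thus $\mathbb EW^2\le\mathbb E(1+\kappa/2)^\tau\le2$. By Cauchy–Schwarz and (4),
$$\xi_k\le\sqrt{2\,\mathbb E_{d_k}\zeta_k^2}\le\delta/(2C).$$
Hence $\sum_{k<T}\beta\xi_k\le1/\epsilon$. By (3), at most $C/(\epsilon\beta)\le\delta T$ iterates fail to be $\delta$-optimal.

Now let $Y$ be the restarting chain of a $\delta$-optimal iterate. Apply Lemma 5 with accuracy $\delta/2$, decreasing $\kappa_0$ if necessary. Then round the result by Lemma 6(a), using the exploration coins from the proof of Lemma 5. We obtain an integer trajectory without restarts whose mean queue length is at most
$$L_*+\frac{3\delta}{2\epsilon}+2n\ell N.$$
This is at most $L_*+2\delta/\epsilon$ after decreasing $\epsilon_0$. A scheduler implements it by simulating the auxiliary processes on the observed arrivals and environments. ∎

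## 6 Divisible Work, Discounted Cost

For divisible work with smooth arrivals, the interpolation needs no rounding. Under discounting it then gives polynomial constants at every load.

In this section $q\in\mathbb R_+^n$, and an action $x$ is a vector of time shares over finitely many service options. The dynamics are
$$q_{t+1}=(q_t-w_tx_t)^++v_t.$$
The service matrices $w_t$ are i.i.d. and unobserved, with entries in $[0,\ell]$. The arrivals are i.i.d. on $[0,\ell]^n$ and independent of service. Their density $f$ satisfies
$$\int\big(\sqrt{f(v+z)}-\sqrt{f(v)}\big)^2\,dv\le\mathcal I\,\|z\|_2^2\quad\text{for all }z\in\mathbb R^n. \tag{11}$$
For example, (11) holds for independent coordinates whose densities have smooth square roots on $\mathbb R$ and Fisher information at most $4\mathcal I$.

We drop Assumptions 1 and 2, the exploration floor and the penalty. Fix $\kappa\in(0,1)$, and let $\tau$ be the geometric time above. Then $J_\pi=\mathbb E|q_\tau|$ is the normalized discounted cost, and $d_\pi$ is the law of $q_\tau$. Let $J_*$ be the optimal cost, and let $G_\pi=V_\pi-\inf_xQ_\pi(\cdot,x)$ for the discounted value functions.

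**Theorem 4.** *Every stationary policy satisfies*
$$J_\pi-J_*\le\frac{8n}{\kappa^2}\sqrt{\ell^3\,\mathcal I\;\mathbb E_{d_\pi}G_\pi}.$$

*Proof.* Run $\pi$ and a competitor of cost $J_\pi-\Delta$, with $\Delta>0$, on the same arrivals and service matrices. Call their trajectories $X,Y$ and their actions $x_t,y_t$. For $\theta\in[0,1]$, let $S$ use the actions $(1-\theta)x_t+\theta y_t$. By induction,
$$S_t\le(1-\theta)X_t+\theta Y_t,\qquad\|S_t-X_t\|_\infty\le\theta\ell t.$$
Telescoping the discounted Bellman equation of $\pi$ along $S$ gives
$$\theta\Delta\le J_\pi-\mathbb E|S_\tau|\le\mathbb EG_\pi(S_\tau).$$

Two runs from the same state differ in total queue length by at most $2n\ell t$ after $t$ slots. Hence $0\le G_\pi\le2n\ell/\kappa^2$.

For $t\ge1$, condition on the history up to the service in slot $t-1$. Then $S_t$ and $X_t$ have densities $f_1,f_2$ that are translates of $f$, and the two shifts differ by at most $\sqrt n\,\theta\ell t$ in Euclidean norm. We use the pointwise inequality $f_1\le2f_2+2(\sqrt{f_1}-\sqrt{f_2})^2$, together with (11) and $\mathbb E\tau^2\le2/\kappa^2$. These give
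$$\theta\Delta\le2\,\mathbb E_{d_\pi}G_\pi+K\theta^2,\qquad K=8n^2\ell^3\mathcal I/\kappa^4.$$

A shift by $\ell$ in one coordinate in (11) shows that $\mathcal I\ge2/\ell^2$. Since $\Delta\le n\ell/\kappa$, the choice $\theta=\Delta/(2K)$ lies in $[0,1]$. It yields $\Delta^2\le8K\,\mathbb E_{d_\pi}G_\pi$. Take the supremum over competitors. ∎

## 7 Conclusion

In a heavily loaded generalized switch, NPG does not need advance information about the states that an optimal policy visits. Near any substantially suboptimal iterate there is a better scheduler at bounded distance, and local exploration detects it. This gives near-optimality in $O(1/\epsilon)$ iterations, with a load-independent tolerance for on-policy error.

Three questions remain. The first is whether Theorems 1–3 extend to indivisible jobs with unobserved random service, where each changed action adds noise to the shadow. The second is whether their constants can be made polynomial, as in Theorem 4. The third is whether the order $1/\epsilon$ is necessary.

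## References

1. A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
2. E. Arda, A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117.
3. J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.
4. X. Chen, Y. Hu, M. Zhao. Landscape of policy optimization for finite horizon MDPs with general state and action. arXiv:2409.17138.
5. J. G. Dai, M. Gluzman. Queueing network controls via deep reinforcement learning. *Stochastic Systems*, 2022.
6. A. Eryilmaz, R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 2012.
7. M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
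8. I. Grosof, S. T. Maguluri, R. Srikant. Convergence of natural policy gradient for a family of infinite-state queueing MDPs. arXiv:2402.05274.
9. S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
10. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
11. J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
12. J. Lee, E. K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003.
13. R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 1997.
14. S. P. Meyn. The policy iteration algorithm for average reward Markov decision processes with general state space. *IEEE Transactions on Automatic Control*, 1997.
15. S. P. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press, 2009.
16. Y. Murthy, I. Grosof, S. T. Maguluri, R. Srikant. Performance of NPG in countable state-space average-cost RL. arXiv:2405.20467.
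17. A. L. Stolyar. MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic. *Annals of Applied Probability*, 2004.
18. R. Tijdeman. The chairman assignment problem. *Discrete Mathematics*, 1980.
19. D. Wang, Q. Zhang, L. Ying. Zeroth-order policy optimization for scheduling in queueing networks. arXiv:2611.01186.
20. R. Xie, Z. Scully, R. Righter, I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735.
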